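# Factorisable Tail Ranges with More Covariates than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle bounds of Chao, Härdle and Yuan (2015) for rank-$r$ quantile regression with $m$ responses do not let the number $p$ of covariates outgrow the sample size $n$. We study how far this restriction can be relaxed without sparsity when the covariate distribution is known. For a single quantile it cannot be relaxed. For the $\tau$-range, the difference of two tail quantiles, it can. We assume conditionally independent responses, a local lower bound on their densities, and quantile functions of bounded $L_2$ norm. Over sub-exponential designs, the worst minimax squared error of the $\tau$-range is $\min\{1,\sqrt p/n\}$ up to logarithmic factors, provided $p\ge 2n$ and $r(1+n/m)\le\sqrt p$. Under a third-moment condition alone it is of exact order $1/\log n$, provided $p\ge2n$ and $m\ge n$ are proportional to $n$ and $r\le n^{1/5}$. The main tool is a Gaussian width bound for nonnegative affine functions that needs neither symmetry nor log-concavity of the design. The estimator is not claimed to run in polynomial time.

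**Keywords:** Multivariate quantile regression, minimax lower bound, non-crossing quantiles, Gaussian width, nuclear norm.

**JEL:** C14, C38, C55.

## 1. Introduction

The distance between the conditional quantiles at levels $\tau$ and $1-\tau$ describes how widely an asset return or a temperature can vary. Chao, Härdle and Yuan (2015), hereafter CHY, call it the *$\tau$-range*. They study it for many responses at once by fitting a low-rank linear model at each level. Their Corollary 4.1 gives a squared prediction error of order $r(p+m)/(nm)$ at each level, and hence for the range. The result needs an invertible sample covariance matrix, and their Remark 4.1 notes that $p$ may not grow faster than $n$.

Unlike a quantile, a range is nonnegative. To see why this matters, let the covariates be the squares and cross-products of a Gaussian vector $g\in\mathbb R^k$, so that $p\asymp k^2$. The function $g^\top Mg$ is nonnegative only if $M$ is positive semidefinite, and its mean is then the nuclear norm of $M$. At a fixed accuracy, such functions have about $k\asymp\sqrt p$ degrees of freedom instead of $p$.

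This saving appears to rest on matrix algebra. We show that, up to logarithms, *every* sub-exponential design gives at least the same saving, and that this example gives no more.

Our contributions are listed below. The statistical statements assume a known design and Assumptions 2.1 and 2.2.

1. For every sub-exponential design, the nonnegative affine functions of mean at most one have Gaussian width $O(p^{1/4}\log^4p)$. The exponent $1/4$ is optimal. Under a third-moment condition, the optimal bound is of order $\sqrt{p/\log p}$.
2. If $p\ge2n$ and $r(1+n/m)\le\sqrt p$, the worst minimax risk of the range over sub-exponential designs is $\min\{1,\sqrt p/n\}$, up to logarithms in $p$ and $m$. In this regime the limit on $p$ moves from $n$ to about $n^2$. It moves no further, however many responses there are.
3. Under the third-moment condition alone, the worst minimax risk is of order $1/\log n$ when $p\ge2n$ and $m\ge n$ are proportional to $n$ and $r\le n^{1/5}$.
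4. For $p\ge2n$, neither quantile can be estimated uniformly consistently. The same is true of the range, in general, if the design is known only up to a rotation.

### 1.1. Related work

Chao et al. (2021) extend CHY to approximate minimizers and keep the condition on the sample covariance. Belloni et al. (2023) and Feng (2019) study nuclear norm penalized quantile regression for panels. Our first estimation step is of that type.

Non-crossing restrictions are used by Bondell et al. (2010) on a cube and by Yang and Tokdar (2017) on convex domains. Szendrei et al. (2024) relate them to fused shrinkage. Meinshausen (2013) and Slawski and Hein (2013) show that sign constraints can replace a penalty in sparse regression. The idea that positivity regularizes is due to these works. Our question is what it yields for an arbitrary design with given tails.

The width we study is essentially the parameter $M$ of convex geometry, taken for the convex hull of the support. For log-concave laws, Bizeul and Klartag (2025) and Letwin (2026) together give width $O(\sqrt{\log p})$; see Bizeul (2026, Theorem 1.2). That argument uses the log-concavity of tilted measures, and the example above shows that its conclusion fails for sub-exponential laws.

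We instead follow the trace duality and $K$-convexity arguments presented in Pisier (1989). These require a symmetric body, and the non-symmetric version of Banaszczyk et al. (1999) loses a power of the dimension. The new step, in Lemmas 4.3 and 4.4, avoids this loss by passing to a Lipschitz map. One lower bound adapts the geometric superposition of codewords of Do Ba et al. (2010).

### 1.2. Organization of the paper

Section 2 gives the model and Section 3 the estimator. Section 4 contains the upper bounds and Section 5 the lower bounds. The lemmas are proved in the Appendix.

### 1.3. Notations

The Euclidean norm is $|\cdot|$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The check function is $\rho_\tau(x)=x(\tau-\mathbf 1\{x\le0\})$. We take $n,p\ge2$ and $r\ge1$, and set $d=p+1$. The vector $G$ is standard Gaussian in $\mathbb R^d$. Positive constants $c,C$ depend only on the constants $\tau,B,\kappa,\alpha,A$ introduced below.

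## 2. Factorisable $\tau$-range model

Fix $\tau\in(0,1/2)$ and $B,\kappa\ge1$. The covariate $X\in\mathbb R^p$ has a known law $\mu$, standardized to have mean zero and identity covariance. Put $Z=(1,X^\top)^\top$. The affine function $\langle\theta,Z\rangle$ then has $L_2(\mu)$ norm $|\theta|$.

**Assumption 2.1 (Sampling).** The pairs $(X_i,Y_i)\in\mathbb R^{p+m}$, $i\le n$, are i.i.d., and $Y_{i1},\dots,Y_{im}$ are independent given $X_i$. For $\tau'\in\{\tau,1-\tau\}$, the conditional $\tau'$-quantile of $Y_{ij}$ is
$$Q_{ij}(\tau')=\langle\Gamma_{*j}(\tau'),Z_i\rangle,\qquad \operatorname{rank}\Gamma(\tau')\le r,\quad \max_j|\Gamma_{*j}(\tau')|\le B .$$

**Assumption 2.2 (Density).** Given $X_i$, each $Y_{ij}$ has a density that is at least $1/B$ within distance $1/B$ of these two quantiles.

**Assumption 2.3 (Third moments).** $\mathbb E|\langle\theta,Z\rangle|^3\le\kappa^3$ whenever $|\theta|=1$.

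**Assumption 2.4 (Tails of order $\alpha$).** For a given $\alpha\in(0,1]$, $\mathbb E\exp(|\langle\theta,Z\rangle/\kappa|^\alpha)\le2$ whenever $|\theta|=1$.

Assumption 2.3 is a columnwise form of the restricted nonlinearity condition (4.4) of CHY. Assumption 2.4 implies it with a larger constant. The case $\alpha=1$ is called *sub-exponential*. No moments of the responses are assumed.

The $\tau$-range has coefficient matrix $R=\Gamma(1-\tau)-\Gamma(\tau)$. Its minimax risk is
$$\mathfrak M(\mu)=\inf_{\widehat R}\ \sup\ m^{-1}\mathbb E\|\widehat R-R\|_F^2,$$
where the supremum is over all models with design $\mu$ that satisfy Assumptions 2.1 and 2.2. The loss is the squared prediction error used by CHY.

Define
$$D=\{\theta\in\mathbb R^d:\ \langle\theta,Z\rangle\ge0\text{ a.s.},\ \mathbb E\langle\theta,Z\rangle\le1\},\qquad N(y)=\sup_{\theta\in D}|\langle\theta,y\rangle|,\qquad\omega=\mathbb EN(G).$$
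Every column of $R$ lies in $2BD$. Since $D$ contains the constant function $1$, we have $\omega\ge\sqrt{2/\pi}$. The inequality $(\mathbb Ef^2)^2\le\mathbb E|f|\,\mathbb E|f|^3$ and Assumption 2.3 give
$$|\theta|\le\kappa^3\quad(\theta\in D),\qquad N(y)\le\kappa^3|y|. \tag{2.1}$$

## 3. Estimation

The first step uses the factor structure to estimate the quantiles at the observed covariates. The remaining steps use nonnegativity to extend their difference to new covariates.

**Algorithm 1.** The inputs are the data, $\mu$ and a bound $b\ge1$. Set $\lambda=3(\sqrt n+\sqrt m)$ and $\delta=C_0\omega/\sqrt n$, where $C_0$ is a sufficiently large constant.

1. For $\tau'\in\{\tau,1-\tau\}$, compute
$$\widehat Q(\tau')\in\arg\min\Big\{\sum_{i,j}\rho_{\tau'}(Y_{ij}-S_{ij})+\lambda\|S\|_*:\ S\in[-b,b]^{n\times m}\Big\}.$$
2. Choose a maximal $\delta$-separated subset $\mathcal N$ of $2BD$, without using the data.
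3. For each $j$, output
$$\widehat R_{*j}\in\arg\min_{\theta\in\mathcal N}\sum_{i}\big|\widehat Q_{ij}(1-\tau)-\widehat Q_{ij}(\tau)-\langle\theta,Z_i\rangle\big|.$$

The rank is not an input. Step 1 is a convex program, but $\mathcal N$ can be exponentially large.

## 4. Oracle inequalities

The main results of this section are Theorem 4.1, which bounds the risk in terms of $\omega$, and Theorem 4.2, which bounds $\omega$.

### 4.1. Risk bound

Let $H(x)=\min\{x^2,|x|\}$. The first lemma controls Step 1.

**LEMMA 4.1.** *Let Assumptions 2.1 and 2.2 hold. At either level, on the event $\max_{i,j}|Q_{ij}|\le b$,*
$$\mathbb E\Big[\sum_{i,j}H(\widehat Q_{ij}-Q_{ij})\,\Big|\,X_1,\dots,X_n\Big]\le Cbr(n+m).$$

**THEOREM 4.1.** *Under Assumptions 2.1–2.3, the loss of Algorithm 1 is always at most $C$, and*
$$m^{-1}\mathbb E\|\widehat R-R\|_F^2\le C\Big\{\frac{\omega^2}n+\frac{br(n+m)}{nm}+\pi_b\Big\},\qquad \pi_b=2nm\sup_{|\theta|\le B}\mathbb P(|\langle\theta,Z\rangle|>b).$$

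*Proof of Theorem 4.1.* The first claim follows from (2.1).

Write $\|\theta\|_n=n^{-1}\sum_i|\langle\theta,Z_i\rangle|$. Hölder's inequality gives
$$\mathbb P(|\langle\theta,Z\rangle|\ge|\theta|/2)\ge c_1:=(3/4)^3\kappa^{-6}.$$
By Chernoff's bound, a fixed $\theta$ satisfies $\|\theta\|_n\ge c_1|\theta|/4$ with probability at least $1-e^{-c_1n/8}$. Sudakov's inequality gives $\delta\sqrt{\log|\mathcal N|}\le C\omega$, so $\log|\mathcal N|\le c_1n/16$ if $C_0$ is large. Hence the event
$$\Omega_j=\{\|\theta-R_{*j}\|_n\ge c_1|\theta-R_{*j}|/4\ \text{ for all }\theta\in\mathcal N\}$$
has probability at least $1-e^{-c_1n/16}$.

Fix $\theta_j\in\mathcal N$ with $|\theta_j-R_{*j}|\le\delta$. Put
$$e_j(\tau')=n^{-1}\sum_i|\widehat Q_{ij}(\tau')-Q_{ij}(\tau')|.$$
Step 3 and the triangle inequality give
$$\|\widehat R_{*j}-R_{*j}\|_n\le\|\theta_j-R_{*j}\|_n+2e_j(\tau)+2e_j(1-\tau).$$
Since the error in each column is bounded, it follows that
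$$|\widehat R_{*j}-R_{*j}|^2\le C\Big\{\|\theta_j-R_{*j}\|_n^2+\mathbf 1(\Omega_j^c)+\sum_{\tau'}\min\{e_j(\tau'),1\}^2\Big\}.$$
The first two terms have total expectation at most $\delta^2+e^{-c_1n/16}\le C\omega^2/n$. The inequality $|x|\le\sqrt{H(x)}+H(x)$ gives
$$\min\{e_j,1\}^2\le4n^{-1}\sum_iH(\widehat Q_{ij}-Q_{ij}).$$
Average over $j$ and apply Lemma 4.1. Its condition holds at both levels outside an event of probability at most $\pi_b$. $\square$

### 4.2. Width of the nonnegative affine functions

Consider the closed convex cone
$$\mathcal K=\{y\in\mathbb R^d:\langle\theta,y\rangle\ge0\text{ for all }\theta\in D\}.$$
The next lemma places a small Gaussian vector close to $\mathcal K$. It is essential that the error is proportional to the dimension of the subspace carrying that vector.

**LEMMA 4.2.** *Let $P$ be an orthogonal projection of rank $k\ge1$ and let $t>0$. There is a $\mathcal K$-valued function*
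$$v(G)=v_0+\sqrt t\,PG+\zeta(G),\qquad |v_0|\le\sqrt2,\quad\mathbb E\zeta=0,$$
*with the following properties.*

*(i) Under Assumption 2.3, $\mathbb E|\zeta|^2\le Ct^2k\sqrt d\,e^{tk}$.*

*(ii) Under Assumption 2.4, $\mathbb E|\zeta|^2\le tk/4$ for $t=c_2d^{\alpha/2-1}$, where $c_2\le1$ is a small constant.*

Euclidean closeness is too weak for the sharp bound, because $|\zeta|$ may be a power of $d$. We therefore replace $v$ by a Lipschitz map.

**LEMMA 4.3.** *In the setting of Lemma 4.2(ii), there is a $\sqrt t$-Lipschitz map $u:\mathbb R^d\to\mathcal K$ with $|\mathbb Eu(G)|\le3$ such that $J=t^{-1/2}\mathbb E[u(G)G^\top]$ satisfies*
$$J=JP,\qquad\operatorname{tr}(PJ)\ge k/2,\qquad a^\top Ja\ge0\ \text{ whenever }Pa=a .$$

For such a map, positivity controls the linear part. The next lemma is a one-sided substitute for Pisier's inequality. Put $\ell=\lceil\log_2d\rceil+1$.

**LEMMA 4.4.** *For $u$ and $J$ as in Lemma 4.3 and every $\epsilon\in(0,1/4]$,*
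$$\mathbb EN(JG)\le Ct^{-1/2}(\epsilon^{-1}+\epsilon\ell^2)+C\epsilon\ell^2\omega .$$

**THEOREM 4.2.** *Under Assumption 2.3, $\omega^2\le Cp/\log p$. Under Assumption 2.4, $\omega^2\le Cp^{1-\alpha/2}\log^8p$.*

*Proof of Theorem 4.2.* For the first claim, use Lemma 4.2(i) with $P=I$ and $t=\log d/(4d)$. Every $\theta\in D$ has $\langle\theta,v\rangle\ge0$, so (2.1) gives $-\sqrt t\langle\theta,G\rangle\le C(1+|\zeta|)$. Since $0\in D$ and $G$ is symmetric,
$$\omega\le2\,\mathbb E\sup_{\theta\in D}\langle\theta,-G\rangle\le C\big(t^{-1/2}+t^{1/2}d^{7/8}\big)\le C\sqrt{d/\log d}.$$

For the second claim, put $L=\mathbb E[\nabla N(G)G^\top]$. This is the Hessian at zero of the convex function $y\mapsto\mathbb EN(y+G)$. It is therefore symmetric, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d\ge0$ and orthonormal eigenvectors $a_1,\dots,a_d$. As $N$ is a seminorm, almost surely $\langle\nabla N(G),y\rangle\le N(y)$ for all $y$, with equality at $y=G$. Thus
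$$\omega=\sum_{k\le d}\sigma_k,\qquad \operatorname{tr}(JL)\le\mathbb EN(JG)\quad\text{for every matrix }J .$$

Fix $k$. Let $P$ project onto the span of $a_1,\dots,a_k$, and take $J$ from Lemma 4.3. Then
$$\operatorname{tr}(JL)=\sum_{i\le k}\sigma_i\,a_i^\top Ja_i\ge\sigma_k\operatorname{tr}(PJ)\ge k\sigma_k/2 .$$
Apply Lemma 4.4, divide by $k$, and sum over $k\le d$. This gives
$$\omega\le C\ell\,t^{-1/2}(\epsilon^{-1}+\epsilon\ell^2)+C\epsilon\ell^3\omega .$$
Choose $\epsilon=c\ell^{-3}$ so that the last term is at most $\omega/2$. Then $\omega\le C\ell^4t^{-1/2}$, with $t=c_2d^{\alpha/2-1}$. $\square$

**COROLLARY 4.1.** *Under Assumptions 2.1, 2.2 and 2.4,*
$$\mathfrak M(\mu)\le C\Big\{\frac{p^{1-\alpha/2}\log^8p}{n}+\frac{r(n+m)}{nm}\log^{1/\alpha}(2nm)\Big\}.$$

*Proof of Corollary 4.1.* The choice $b=\kappa B\{2\log(2nm)\}^{1/\alpha}$ gives $\pi_b\le1/(nm)$. Apply Theorems 4.1 and 4.2. $\square$

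## 5. Lower bounds

From now on, $B$ is sufficiently large in terms of $\tau$, and $\kappa$ is sufficiently large in terms of $\alpha$.

Let $h\ge0$ be an affine function with $L_2(\mu)$ norm at most $2$. Consider the asymmetric model
$$Y_{ij}=\xi_{ij}+\beta_{ij}\{2+h(X_i)\}. \tag{5.1}$$
Here the $\beta_{ij}$ are Bernoulli$(1/2)$, and the $\xi_{ij}$ have the triangular distribution function $F$ on $[-1,1]$. All these variables are independent of each other and of the covariates.

With $z=F^{-1}(2\tau)$, the two conditional quantiles are $z$ and $2-z+h(X_i)$. Assumptions 2.1 and 2.2 hold with rank one, and the conditional densities are also Lipschitz. The range equals $h$ plus a known constant. For every $m$, the data depend on $h$ only through $h(X_1),\dots,h(X_n)$.

**THEOREM 5.1.** *The following hold for all $m,r\ge1$.*

*(i) If $p\ge800n$, there is a sub-exponential design with $\mathfrak M(\mu)\ge c\min\{1,\sqrt p/n\}$.*

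*(ii) If $p\ge2n$, there is a design satisfying Assumption 2.3 with $\mathfrak M(\mu)\ge c/\log p$. There is also one satisfying Assumption 2.4 with $\mathfrak M(\mu)\ge c/(p^{\alpha/2}\log p)$.*

*(iii) For every design, the minimax risk for each of $\Gamma(\tau)$ and $\Gamma(1-\tau)$ is at least $1-n/p$.*

*(iv) If the design is only known to be a rotation of the uniform law on $\{-1,1\}^p$, the minimax risk for $R$ is at least $1-n/p$.*

*Proof of Theorem 5.1.* (i) Let $k=\lceil\sqrt p\rceil$ and $g\sim N(0,I_k)$. The covariates are the products $g_ag_{a'}$ for $a<a'$, the variables $(g_a^2-1)/\sqrt2$, and $p-k(k+1)/2$ further independent standard normals. This design is standardized. An affine function $f$ of it is a Gaussian polynomial of degree at most two. Hypercontractivity gives $\|f\|_{L_q}\le(q-1)\|f\|_{L_2}$ for $q\ge2$, so the design is sub-exponential.

We use (5.1) with $h=g^\top Mg$, where $M\succeq0$ and $\operatorname{tr}M\le1$. Reveal to the estimator the $n$ Gaussian vectors $\mathbf g=(g^{(1)},\dots,g^{(n)})$ and the exact values $y(M)=(g^{(i)\top}Mg^{(i)})_{i\le n}$. Exact values identify any member of a finite packing, so we superpose a packing at many scales.

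*The packing.* Let $s=\lceil200n/k\rceil$. Then $s\le k/2$ and $s(k-s)\ge100n$. For a $(k-s)\times s$ matrix $W$ with entries $\pm(k-s)^{-1/2}$, put
$$V_W=\frac1{2s}\begin{pmatrix}I_s\\W\end{pmatrix}\begin{pmatrix}I_s\\W\end{pmatrix}^{\!\top}.$$
This matrix is positive semidefinite with trace one. Let $[M]$ be the Frobenius norm of the lower-left $(k-s)\times s$ block of $M$. Then $[V_W]=a_0:=1/(2\sqrt s)$.

The Varshamov–Gilbert bound gives at least $2^{s(k-s)/8}$ sign patterns, any two of which differ in at least one eighth of their entries. The corresponding set $\mathcal V$ satisfies
$$\log|\mathcal V|\ge8n,\qquad[V-V']\ge a_0/\sqrt2\quad(V\ne V').$$

*The prior.* Let $M_0$ be $I_k/(2k)$ plus independent uniform perturbations of $n$ entries above the diagonal, copied symmetrically. Take the perturbations so small that $M_0\succeq0$ and $[M_0]\le a_0$. With independent $V_1,V_2,\dots$ uniform on $\mathcal V$, define
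$$M_{l+1}=0.9\,V_{l+1}+0.1\,M_l .$$
By convexity, every $M_l$ is admissible and satisfies $[M_l]\le a_0$.

Let $\mathsf h_l$ be the differential entropy of $y(M_l)$ given $\mathbf g$. The $i$th coordinate of $y(M_l)$ lies in $[0,|g^{(i)}|^2]$, so $\sup_l\mathsf h_l<\infty$.

The vector $y(M_0)$ is affine in the $n$ perturbations. The determinant of this map is a nonzero polynomial in $\mathbf g$, because distinct monomials are linearly independent. Its log-modulus is therefore integrable, and $\mathsf h_0$ is finite.

Conditioning on $V_{l+1}$ shows inductively that every $\mathsf h_l$ is finite, and that
$$I\big(V_{l+1};y(M_{l+1})\mid\mathbf g\big)=\mathsf h_{l+1}-\mathsf h_l+n\log10 .$$
Since the $\mathsf h_l$ are bounded above, some $l$ has $\mathsf h_{l+1}-\mathsf h_l\le1$. Take $M=M_{l+1}$ as the prior. By Fano's inequality, any guess of $V_{l+1}$ fails with probability at least
$$1-\frac{1+n\log10+\log2}{8n}\ge\frac12 .$$

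*The risk.* If $[\widehat M-M]\le0.2a_0$, then $[\widehat M-0.9V_{l+1}]\le0.3a_0$. This is less than half of $0.9a_0/\sqrt2$, so $\widehat M$ identifies $V_{l+1}$. Hence every estimator has $\mathbb E[\widehat M-M]^2\ge0.02a_0^2$. The coefficient of $g_ag_{a'}$ in each column of $R$ is $2M_{aa'}$, and therefore
$$\mathfrak M(\mu)\ge0.02/s\ge c\min\{1,\sqrt p/n\}.$$

(ii) Let $q\ge4$ be even. By Carathéodory's theorem, there is a law on $\{-1,1\}^p$ with $N_0\le p^q+1$ atoms whose moments up to order $q$ agree with those of independent signs.

For $q=4$, this law satisfies Assumption 2.3. Now take $q=4\lceil p^{\alpha/2}\rceil$ and $|\theta|=1$. For even $s\le q$, Khintchine's inequality gives $\|\langle\theta,X\rangle\|_{L_s}\le\sqrt s$. For $s>q$, this norm is at most $\sqrt p\le s^{1/\alpha}$. So this choice satisfies Assumption 2.4.

Let $\theta$ be uniform on the unit sphere of $\mathbb R^p$ and set $T^2=2\log(32N_0)$. Call $\theta$ admissible if $|\langle\theta,x\rangle|\le T$ at every atom $x$. This fails with probability at most $2N_0e^{-T^2/2}=1/16$. For admissible $\theta$, use (5.1) with $h(x)=1+\langle\theta,x\rangle/T$.

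Let $P_0$ project onto the orthogonal complement of $X_1,\dots,X_n$, and put $\theta'=\theta-2P_0\theta$. Given the covariates, $\theta'$ is also uniform, and it produces the same data as $\theta$. Every estimator $\widehat\theta$ satisfies
$$\tfrac12\big(|\widehat\theta-\theta|^2+|\widehat\theta-\theta'|^2\big)\ge|P_0\theta|^2 .$$
Consequently,
$$\mathfrak M(\mu)\ge T^{-2}\,\mathbb E\big[|P_0\theta|^2\,\mathbf 1(\theta,\theta'\text{ admissible})\big]\ge T^{-2}\Big(1-\frac np-\frac18\Big)\ge\frac c{q\log p}.$$

(iii) Take $Y_{ij}=\langle\theta,X_i\rangle+\xi_{ij}$ and repeat the reflection argument. Every unit vector is now admissible, so the risk is at least $\mathbb E|P_0\theta|^2\ge1-n/p$.

(iv) Write $X_i=OU_i$, where the $U_i$ are uniform sign vectors and $O$ is a Haar orthogonal matrix. Use (5.1) with $h(x)=1+\langle Oe_1,x\rangle$. Let $P_0$ project onto the orthogonal complement of $U_1,\dots,U_n$. Given the $U_i$, the matrices $O$ and $O(I-2P_0)$ have the same law and produce the same data. The risk is thus at least $\mathbb E|P_0e_1|^2$. By exchangeability of the coordinates, this is at least $1-n/p$. $\square$

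**COROLLARY 5.1.** *(i) Let $p\ge2n$ and $r(1+n/m)\le\sqrt p$. With the supremum taken over sub-exponential designs,*
$$\frac c{\log p}\min\Big\{1,\frac{\sqrt p}n\Big\}\le\sup_\mu\mathfrak M(\mu)\le C\min\Big\{1,\frac{\sqrt p\,\log^8(pm)}n\Big\}.$$
*The factor $1/\log p$ can be removed when $p\ge800n$.*

*(ii) Let $2n\le p\le An$, $n\le m\le An$ and $r\le n^{1/5}$, for a constant $A$. Over designs satisfying Assumption 2.3,*
$$c/\log n\le\sup_\mu\mathfrak M(\mu)\le C/\log n .$$
*Over designs satisfying Assumption 2.4, the supremum lies between $cn^{-\alpha/2}/\log n$ and $Cn^{-\alpha/2}\log^8n$.*

*Proof of Corollary 5.1.* The lower bounds follow from Theorem 5.1(i) and (ii). For (i), note that $p^{-1/2}\ge\sqrt p/(800n)$ when $p\le800n$. The upper bounds under Assumption 2.4 follow from Corollary 4.1 and the boundedness of the loss.

Under Assumption 2.3, take $b=n^{3/4}$. Markov's inequality gives $\pi_b\le Cn^{-1/4}$, and $br(n+m)/(nm)\le2n^{-1/20}$. Theorems 4.1 and 4.2 then give the bound $C/\log n$. $\square$

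**REMARK 5.1.**

1. Theorem 4.2 is sharp. For the designs in Theorem 5.1(ii), $D$ contains $(1,\theta/T)$ for at least $15/16$ of all directions $\theta$. Hence $\omega^2\ge cp/(q\log p)$. This matches the first bound up to a constant and the second up to logarithms.
2. Log-concave designs are sub-exponential, but they are far from the worst case. The width bound quoted in Section 1.1 makes the first term in Theorem 4.1 of order at most $\log p/n$ for them.
3. We have not determined the optimal logarithmic factors, or the rate when $r(1+n/m)>\sqrt p$. When $p/n$ grows polynomially, the bounds match only for $\alpha=1$.

## Appendix: Proofs of the lemmas

*Proof of Lemma 4.1.* Condition on the covariates. Let $F_{ij}$ be the conditional distribution function of $Y_{ij}$, and put
$$\phi_{ij}(x)=\rho_{\tau'}(Y_{ij}-Q_{ij}-x)-\rho_{\tau'}(Y_{ij}-Q_{ij}).$$
These random functions are independent and 1-Lipschitz. By Assumption 2.2, for a constant $c_3>0$,
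$$\mathbb E\phi_{ij}(x)=\int_0^x\{F_{ij}(Q_{ij}+s)-\tau'\}\,ds\ge c_3H(x).$$
Set $\nu(\Delta)=\sum_{i,j}(\mathbb E\phi_{ij}-\phi_{ij})(\Delta_{ij})$. Since $Q$ has rank at most $r$, Mirsky's singular value inequality gives
$$\|Q+\Delta\|_*-\|Q\|_*\ge\|\Delta\|_*-2\sqrt r\|\Delta\|_F .$$
The matrix $Q$ is feasible, so $\widehat\Delta=\widehat Q-Q$ satisfies
$$c_3\sum H(\widehat\Delta_{ij})\le\nu(\widehat\Delta)-\lambda\|\widehat\Delta\|_*+2\lambda\sqrt r\|\widehat\Delta\|_F .$$
The entries of $\widehat\Delta$ are bounded by $2b$, and $H(x)\ge x^2/(2b)$ on that range. With $\gamma=c_3/(8b)$, it follows that
$$\frac{c_3}2\sum H(\widehat\Delta_{ij})\le\sup_\Delta\big\{\nu(\Delta)-\lambda\|\Delta\|_*-\gamma\|\Delta\|_F^2\big\}+\frac{\lambda^2r}\gamma .$$

Symmetrize, and apply the contraction principle, which allows an arbitrary deterministic offset (Meir and Zhang; 2003). Then replace the random signs by Gaussians, using Jensen's inequality. For a standard Gaussian $n\times m$ matrix $\mathbf G$, the expected supremum is at most
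$$\mathbb E\sup_\Delta\big\{\sqrt{2\pi}\langle\mathbf G,\Delta\rangle-\lambda\|\Delta\|_*-\gamma\|\Delta\|_F^2\big\}\le\frac n{4\gamma}\,\mathbb E\big(\sqrt{2\pi}\|\mathbf G\|-\lambda\big)_+^2\le\frac{\pi n}{2\gamma}.$$
The first inequality optimizes each singular value of $\Delta$ separately. The second uses $\mathbb E\|\mathbf G\|\le\sqrt n+\sqrt m$ and $\operatorname{Var}\|\mathbf G\|\le1$. $\square$

*Proof of Lemma 4.2.* Put $\eta=\min\{1,\sqrt k/|PZ|\}$ and $\widetilde Z=\eta PZ$, so that $|\widetilde Z|\le\sqrt k$. Define
$$v(G)=\mathbb E_Z\Big[\eta^{-1}Z\exp\big(\sqrt t\langle\widetilde Z,G\rangle-t|\widetilde Z|^2/2\big)\Big].$$
The weight on $Z$ is positive, so $v(G)\in\mathcal K$. The mean of $v$ is $v_0=\mathbb E[\eta^{-1}Z]$. By Bessel's inequality,
$$|v_0|^2\le\mathbb E\eta^{-2}\le1+\mathbb E|PZ|^2/k=2 .$$
The linear term in the Hermite expansion of $v$ is $\sqrt t\,\mathbb E[Z(PZ)^\top]G=\sqrt t\,PG$.

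Let primes denote an independent copy, and put $S=t\langle\widetilde Z,\widetilde Z'\rangle$. Integrating over $G$ gives
$$\mathbb E|\zeta|^2=\mathbb E\Big[\frac{\langle Z,Z'\rangle}{\eta\eta'}(e^S-1-S)\Big]\le\frac{t^2}2\,\mathbb E\big[|\langle Z,Z'\rangle|\,\langle PZ,Z'\rangle^2e^{|S|}\big]. \tag{A.1}$$
Suppose that $q\ge2$ and $\|\langle\theta,Z\rangle\|_{L_q}\le C_q|\theta|$ for all $\theta$. Conditioning on $Z$ and then using Minkowski's inequality in $L_{q/2}$, we obtain
$$\|\langle PZ,Z'\rangle\|_{L_q}\le C_q\big\||PZ|\big\|_{L_q}\le C_q^2\sqrt k,\qquad\|\langle Z,Z'\rangle\|_{L_q}\le C_q^2\sqrt d . \tag{A.2}$$
Part (i) follows from $|S|\le tk$, Hölder's inequality and (A.2) with $q=3$.

For (ii), put $\chi=|\langle\widetilde Z,Z'\rangle|/\sqrt k$. Then
$$|S|\le tk\min\{1,\chi/\sqrt k\}\le tk^{1-\alpha/2}\chi^\alpha\le c_2\chi^\alpha .$$
Assumption 2.4, applied conditionally on $Z$, gives $\mathbb Ee^{2|S|}\le2$ when $2c_2\le\kappa^{-\alpha}$. By Cauchy–Schwarz, Hölder's inequality and (A.2) with $q=6$, the right side of (A.1) is at most $Ct^2k\sqrt d$. Since $\alpha\le1$, we have $t\sqrt d\le c_2$. The bound is therefore at most $tk/4$ for small $c_2$. $\square$

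*Proof of Lemma 4.3.* Among square-integrable $\mathcal K$-valued functions of $G$, minimize
$$\Psi(u)=\mathbb E|u-v_0-\sqrt t\,PG|^2+d\,|\mathbb Eu-v_0|^2 .$$
A minimizer exists because $\Psi$ is continuous and strongly convex on a closed convex subset of a Hilbert space. Comparison with $v$ gives $\Psi(u)\le tk/4\le d$. Hence $|\mathbb Eu|\le\sqrt2+1\le3$.

Put $y_0=v_0-d(\mathbb Eu-v_0)$. The first-order condition is
$$\mathbb E\langle u-y_0-\sqrt t\,PG,\ \tilde u-u\rangle\ge0\quad\text{for every feasible }\tilde u .$$
It says that $u(G)=\Pi_{\mathcal K}(y_0+\sqrt t\,PG)$, where $\Pi_{\mathcal K}$ is the Euclidean projection onto $\mathcal K$. Thus $u$ is $\sqrt t$-Lipschitz and $J=JP$.

Bessel's inequality gives $t\|J-P\|_F^2\le\Psi(u)\le tk/4$. It follows that
$$\operatorname{tr}(PJ)\ge k-\sqrt k\,\|J-P\|_F\ge k/2 .$$
Finally, $\Pi_{\mathcal K}$ is a monotone map. If $Pa=a$, then $\langle u(G),a\rangle$ is nondecreasing as $G$ moves in the direction $a$. Hence $\sqrt t\,a^\top Ja=\mathbb E[\langle u,a\rangle\langle G,a\rangle]\ge0$. $\square$

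*Proof of Lemma 4.4.* Let $u=\sum_{l\ge0}u_l$ be the Hermite expansion, so that $u_0=\mathbb Eu$ and $u_1=\sqrt t\,JG$. Let $G'$ be an independent copy of $G$. For $|x|\le1$, Mehler's formula gives
$$T_xu:=\sum_{l\ge0}x^lu_l=\mathbb E_{G'}\,u\big(xG+\sqrt{1-x^2}\,G'\big)\in\mathcal K .$$

The Maurey–Pisier inequality (Pisier; 1986, Theorem 2.2) states that $\mathbb E\Phi(u-\mathbb Eu)\le\mathbb E\Phi(\frac\pi2\nabla u(G)G')$ for convex $\Phi$ and Lipschitz $u$. Jensen's inequality gives $\mathbb EN(SG')\le\|S\|\omega$ for any fixed matrix $S$. Therefore
$$\mathbb EN(T_xu-u_0)\le\mathbb EN(u-u_0)\le\tfrac\pi2\sqrt t\,\omega . \tag{A.3}$$

The Gaussian Poincaré inequality gives $\mathbb E|u-u_0|^2\le td\le d$. By orthogonality and (2.1), for $|x|\le1/2$,
$$\mathbb EN\Big(\sum_{l>\ell}x^lu_l\Big)\le C|x|^{\ell+1}\sqrt d\le Cx^2 . \tag{A.4}$$
By (A.3) and (A.4), the polynomial $\varphi(x)=\sum_{l=1}^\ell x^lu_l$ satisfies $\mathbb EN(\varphi(x))\le C(1+\sqrt t\,\omega)$ on $[-1/2,1/2]$.

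For a real polynomial $f$ of degree at most $\ell$, Bernstein's inequality reads
$$|f'(x)|\le\ell\,(a^2-x^2)^{-1/2}\sup_{[-a,a]}|f| .$$
By the Hahn–Banach theorem, it also holds for the seminorm $\mathbb EN(\cdot)$. Applying it with $a=1/2$ and then with $a=3/8$ gives
$$\mathbb EN(\varphi''(x))\le C\ell^2(1+\sqrt t\,\omega),\qquad|x|\le1/4 .$$
By Taylor's formula and (A.4), the remainders $w_\pm=T_{\pm\epsilon}u-u_0\mp\epsilon u_1$ therefore satisfy
$$\mathbb EN(w_\pm)\le C\epsilon^2\ell^2(1+\sqrt t\,\omega).$$

For every $\theta\in D$ and both signs, $\langle\theta,T_{\pm\epsilon}u\rangle\ge0$. It follows that
$$\epsilon N(u_1)\le N(u_0)+N(w_+)+N(w_-).$$
Take expectations, use $N(u_0)\le C$, and divide by $\epsilon\sqrt t$. $\square$
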